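# The Performance Gap of Multimodal LLMs Under Distribution Shifts: A Sharp Product Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective mutual information difference (EMID) measures how much a multimodal large language model (MLLM) loses when its evaluation data differ from its tuning data. Oh et al. (2025a) bound it by the sum of a shift term and a model-error term. We show that this bound is false as stated, and that shift and error in fact enter as a product. Under covariate shift, with Jensen–Shannon input shift $j$, Jensen–Shannon model error $\varepsilon$ and $d$ possible responses, the largest possible EMID has order

$$\sqrt{j\varepsilon}\,\log\frac{2d}{\max(j,\varepsilon)}$$

for all values of the three parameters. We also determine the exact leading coefficient, and the logarithmic factor up to an additive constant. The analysis gives order-optimal bounds for general shifts and for the setting without out-of-distribution labels.

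## 1. Introduction

MLLMs are tuned on one distribution of image–text queries and then used on others. To quantify the resulting loss, Oh et al. (2025a) introduced effective mutual information (EMI) and its difference EMID between in-distribution (ID) and out-of-distribution (OOD) data. Their main theorems bound EMID by square roots of input divergences plus a fourth root of an output divergence. A later bound of the same additive shape motivates a robust tuning method (Oh et al., 2025b).

Under covariate shift, however, EMID is zero if there is no shift, whatever the model. It is also zero if the model is exact, whatever the shift. An additive bound reflects neither fact, and neither paper gives a lower bound. We therefore ask:

> ***How large can the performance gap be for a given shift and a given model error?***

We treat EMID as a mixed second difference of mutual information, taken once in the input distribution and once in the response distribution. Our contributions are as follows.

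- We give counterexamples to both main theorems of Oh et al. (2025a), and prove a corrected bound in their parameters with optimal coefficients (Proposition 3.1, Theorem 4.4).
- We prove a two-sided product bound, which vanishes when either the shift or the error vanishes. We extend it to general shifts and to the case without OOD labels (Section 4).
- We prove matching lower bounds. Under covariate shift they match in the leading coefficient and in the second-order term (Section 5).

## 2. Preliminary

**Distributions.** The query space $\mathcal X=\mathcal X_v\times\mathcal X_t$ and the response space $\mathcal Y$ are finite, with $d=|\mathcal Y|\ge2$. Logarithms are natural, and $h$ is the binary entropy. The ID and OOD query distributions are $P$ and $Q$, and $M=(P+Q)/2$.

The true response distributions are $W^P_x$ and $W^Q_x$, and the model's is $V_x=P_\theta(\cdot|x)$. *Covariate shift* means $W^P=W^Q=:W$. We write $PV$ for the output distribution and $I(P,V)$ for the mutual information when $X\sim P$ and $Y\sim V_X$.

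**Performance gap.** Following Oh et al. (2025a), let

$$\mathrm{EMI}(P)=I(P,V)-I(P,W^P),\qquad \mathrm{EMI}(Q)=I(Q,V)-I(Q,W^Q),$$

and $\mathrm{EMID}=\mathrm{EMI}(P)-\mathrm{EMI}(Q)$.

**Shift and error.** With $\mathrm{JS}$ the Jensen–Shannon divergence, the input shift, model error and concept shift are

$$j=\mathrm{JS}(P,Q),\qquad \varepsilon=\mathbb E_M\,\mathrm{JS}(V_X,W^Q_X),\qquad \kappa=\mathbb E_P\,\mathrm{JS}(W^P_X,W^Q_X).$$

The earlier bounds use the marginal divergences $J_v=\mathrm{JS}(P_{X_v},Q_{X_v})$ and $J_t=\mathrm{JS}(P_{X_t},Q_{X_t})$, together with

$$\Delta=\mathrm{JS}(PV,PW^P)+\mathrm{JS}(QV,QW^Q),\qquad \widehat H=\max_x\,[H(W^Q_x)+H(V_x)].$$

They also use $\bar D_{t|v}=(\mathbb E_{P_{X_v}}+\mathbb E_{Q_{X_v}})\,\mathrm{JS}(P_{X_t|X_v},Q_{X_t|X_v})$ and the analogous $\bar D_{v|t}$.

**A conversion function.** Let $\eta(u)=u\log u$ and

$$\varphi(u)=\frac{\eta(1+u)+\eta(1-u)}2=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)},\qquad |u|\le1 .$$

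Let $\psi:[0,\log 2]\to[0,1]$ be the inverse of $\varphi$ on $[0,1]$. The series shows that $g(w)=\varphi(\sqrt w)$ is convex, that $\psi$ is concave, and that

$$\sqrt{z/\log2}\le\psi(z)\le\sqrt{2z}.$$

For distributions $p,q$, put $n=(p+q)/2$ and $a=(p-q)/(p+q)$. Then $\mathrm{JS}(p,q)=\mathbb E_n\varphi(a)$ (Topsøe, 2000). By Jensen's inequality for $g$, the Le Cam distance satisfies

$$(\mathbb E_n a^2)^{1/2}\le\psi(\mathrm{JS}(p,q)).\tag{1}$$

## 3. Motivation

**The additive bound fails.** Theorem 4.5 of Oh et al. (2025a) assumes that the ID and OOD distributions share the conditionals $X_v|X_t$, $X_t|X_v$ and $Y|X$. It asserts that

$$\mathrm{EMID}\le\widehat H\big(\sqrt{J_v}+\sqrt{J_t}\big)+8\Delta^{1/4}.\tag{2}$$

Their Theorem 4.6 drops the assumption and adds terms that vanish when it holds.

**Proposition 3.1.** *Let $d\ge2$ and $A\in(0,1)$. There are instances satisfying that assumption, with $J_v=J_t=j=\varphi(A)$, in which*

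*(a) $\widehat H=0$, $\Delta=2\varphi(A)$ and $\mathrm{EMID}=2A\log(d-1)$;*

*(b) $\Delta=0$, $\widehat H$ is any prescribed value in $(0,\log d]$, and $\mathrm{EMID}=2A\widehat H$.*

In (a), the right side of (2) is below $8.7$, whereas $A=1/2$ and $d=32000$ give $\mathrm{EMID}>10.3$. Letting $d$ grow shows that no finite function of $J_v,J_t,\widehat H,\Delta$ alone can bound EMID. The faulty step is in their Lemma D.4, which bounds a sum of square roots by the square root of the sum.

Part (b) violates (2) even for $d=2$, because $\varphi(A)<A^2$. Here their proof replaces a sum of two maxima by the maximum of the sum.

**The role of the two modalities.** We state our results in terms of $j$. The following proposition converts them to modality-wise divergences.

**Proposition 3.2.** $\max(J_v,J_t)\le j\le\min\big(J_v+\bar D_{t|v},\ J_t+\bar D_{v|t}\big)$.

In particular, the assumption behind (2) forces $J_v=J_t=j$, so it excludes purely visual and purely textual shifts. We make no assumption on how the modalities depend on each other.

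**Our position.** Known continuity bounds for entropy (Liu et al., 2022; Tan & Tan, 2026) can be applied to the four terms of EMID in pairs. Under covariate shift this gives the valid bound $O(\min(\sqrt j,\sqrt\varepsilon)\log d)$. Such an argument uses the smallness of only one of $j$ and $\varepsilon$. Using both requires a cancellation among all four terms.

## 4. Information-theoretic Analysis of the Gap

All proofs are in the Appendix. A product with a zero factor is read as zero, even when it contains a divergent logarithm.

### 4.1 An Expansion of EMID

Assume covariate shift. Let $U=(V+W)/2$, and let $\mathbb E$ denote expectation under $\mu(x,y)=M(x)U_x(y)$. Let $\nu$ be the $Y$-marginal of $\mu$. On the support of $\mu$ define

$$a(x)=\frac{P(x)-Q(x)}{P(x)+Q(x)},\qquad b(x,y)=\frac{V_x(y)-W_x(y)}{V_x(y)+W_x(y)},\qquad \iota(x,y)=\log\frac{U_x(y)}{\nu(y)} .$$

Put $\alpha^2=\mathbb E a^2$ and $\beta^2=\mathbb E b^2$. As in (1), $\alpha\le\psi(j)$ and $\beta\le\psi(\varepsilon)$.

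**Theorem 4.1 (Expansion).** *Under covariate shift,*

$$\big|\mathrm{EMID}-4\,\mathbb E[ab\,\iota]\big|\le c_0\,\alpha\beta,\qquad c_0=\pi^2+6(1-\log2)<11.72 .$$

The remainder does not depend on the alphabets or on the smallest probability. Up to that remainder, the gap of each individual model is a three-way correlation of shift, error and information density.

### 4.2 Characterizing the Gap

Let $K=\mathbb E e^{\iota}=\sum_{x,y}\mu(y|x)\mu(x|y)$. This is one plus the $\chi^2$-information of $\mu$, and $1\le K\le\min(|\mathcal X|,d)$.

**Theorem 4.2 (Covariate shift).** *Under covariate shift,*

$$|\mathrm{EMID}|\le2\alpha\beta\Big[\log\frac{K}{\max(\alpha,\beta)^2}+7.25\Big]\le4\sqrt{j\varepsilon}\,\Big[\log\frac{K}{\max(j,\varepsilon)}+7\Big].$$

> **Implication.** A better model reduces the effect of every covariate shift. When $j=\varepsilon$, the gap is $O(j\log(d/j))$. The continuity bounds give $O(\sqrt j\log d)$, and the rate claimed in (2) is $j^{1/4}$.

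The error $\varepsilon$, like $\Delta$, involves true responses to OOD queries. It can be replaced by the ID error $\varepsilon_P=\mathbb E_P\,\mathrm{JS}(V_X,W_X)$.

**Corollary 4.3 (No OOD labels).** *Under covariate shift,*

$$|\mathrm{EMID}|\le4\big(j+\sqrt{j\varepsilon_P}\big)\Big[\log\frac d{j+\varepsilon_P}+7\Big].$$

**General scenario.** We now allow the true response distribution to shift as well.

**Theorem 4.4 (General shift).** *For all $P,Q,W^P,W^Q,V$,*

$$|\mathrm{EMID}|\le4\sqrt{j\varepsilon}\,\Big[\log\frac d{\max(j,\varepsilon)}+7\Big]+\psi(\kappa)(\log d+7.25),\tag{3}$$

$$|\mathrm{EMID}|\le2\widehat H\,\psi(j)+\big[2\psi(\Delta/2)+\psi(\kappa)\big](\log d+2).\tag{4}$$

> **Implication.** Only concept shift can create a gap on its own. Bound (4) repairs the earlier theorems in their own parameters: both fourth roots become square roots, and the necessary factor $\log d$ appears. By Proposition 3.2, one marginal term and one conditional term suffice for the inputs.

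## 5. Tightness on Explicit Shifts

Let $\omega_d(j,\varepsilon)$ be the supremum of $|\mathrm{EMID}|$ over covariate-shift instances with $d$ responses, input shift at most $j$ and model error at most $\varepsilon$. The query space may be any finite set. For $j,\varepsilon\in(0,\log2]$, put

$$\rho=\max(j,\varepsilon),\qquad L=\log\frac{2d}{\rho},\qquad m_*=\min(1,\rho L).$$

**Theorem 5.1 (Worst-case gap).** *For all $d\ge2$ and $j,\varepsilon\in(0,\log2]$,*

$$\tfrac23\sqrt{j\varepsilon}\,L\le\omega_d(j,\varepsilon)\le19\sqrt{j\varepsilon}\,L,\tag{5}$$

$$\log\frac d{m_*}-2\ \le\ \frac{\omega_d(j,\varepsilon)}{2\psi(j)\psi(\varepsilon)}\ \le\ \log\frac d{m_*}+13.\tag{6}$$

*The lower bounds hold even among instances satisfying the assumption behind (2).*

Since $\rho\le m_*\le\rho L$, it follows that

$$\omega_d(j,\varepsilon)=(2+o(1))\,\psi(j)\psi(\varepsilon)\log(d/\rho)$$

uniformly as $d/\rho\to\infty$. Letting $\rho\to0$ shows that the constant $4$ in Theorem 4.2 is optimal. The near-extremal instances place both the shift and the error on a set of queries of probability $m_*$.

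**Proposition 5.2.**

*(a) Corollary 4.3 is optimal up to a universal factor for all $d\ge2$ and $j,\varepsilon_P\in(0,\log 2]$.*

*(b) Bound (3) is optimal up to a universal factor. Given upper limits $j,\varepsilon,\kappa\in(0,\log2]$, the worst case has order $\sqrt{j\varepsilon}\,L+\sqrt\kappa\log d$.*

*(c) Bound (4) becomes false if any of the coefficients $2$, $2$, $1$ of $\widehat H\psi(j)$, $\psi(\Delta/2)$, $\psi(\kappa)$ is decreased.*

## 6. Related Works

**Analysis of MLLMs under shifts.** EMID, the modality-wise divergences and the entropy decomposition used for (4) come from Oh et al. (2025a). They build on the Jensen–Shannon analysis of domain adaptation by Shui et al. (2022). Oh et al. (2025b, Proposition 3.2) give an additive bound at the level of representations, leaving the two output-entropy differences unestimated. Billa (2026) studies a different quantity, the generalized mutual information of a mismatched decoder.

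**Continuity of information measures.** Audenaert (2007) and Alhejji & Smith (2020) give sharp total-variation bounds for entropy and conditional entropy. Sekatski et al. (2021), Liu et al. (2022) and Tan & Tan (2026) prove Lipschitz bounds in the angular distance by integrating a derivative along a path. These results concern first differences.

We borrow the path method from them, and the use of Jensen's inequality for $\log^2$ from Liu et al. Lemma A.1 is a limiting case of the variance estimate in Tan & Tan (2026, Lemma 9), and Lemma A.2 is a variant of these Lipschitz bounds. To our knowledge, the estimate for the mixed second difference and its sharpness are new.

**Product remainders.** Errors that factor into two discrepancies are familiar from doubly robust estimation (Rotnitzky et al., 2021). Here the functional is nonlinear in both arguments and has singular derivatives at the boundary of the simplex.

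## 7. Discussion

Under covariate shift, the worst-case gap is the geometric mean of input shift and model error, multiplied by a logarithm that we determine up to an additive constant.

**Practical implication.** Corollary 4.3 involves only the ID error and the shift of the queries. Theorem 4.2 also applies with $j$ computed on any representation through which both $V$ and $W$ factor, because the four mutual informations are unchanged.

**Limitation and future work.** We do not determine the additive constant in (6). When $P$ and $Q$ have disjoint supports, $j=\log2$, and the product form gives no gain in order over continuity bounds. Our results concern population quantities. We ran no experiments, and our counterexamples do not contradict the empirical correlations reported by Oh et al. (2025a).

## Appendix A. Full Proofs

### A.1 Auxiliary estimates

Put $c=1-\log2$ and $\gamma(s)=\sqrt{1-s^2}$. For $|u|\le1$,

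$$-c\le\frac12\int_{-1}^1\log(1+su)\,ds\le0,\qquad \int_{-1}^1\frac{1+su}{\gamma(s)}\,ds=\pi,\qquad \int_{-1}^1\frac{\gamma(s)}{1+su}\,ds\le\pi.\tag{7}$$

To see this, symmetrize in $s$. The first and third integrands become $\frac12\log(1-s^2u^2)$ and $\gamma(s)/(1-s^2u^2)$, and their extreme values occur at $u=0$ and $|u|=1$.

**Lemma A.1.** *If $Z$ takes finitely many values, $\mathbb Ee^{-Z}\le1$ and $\mathbb Ee^{Z}\le k$, then $\sqrt{\operatorname{Var}Z}\le\frac12\log(4k)$.*

*Proof.* Let $Z'=Z-\frac12\log k$. The hypotheses give $\mathbb E\cosh Z'\le\sqrt k$. The function $u\mapsto\cosh\sqrt u$ is convex and increasing, so

$$\tfrac12e^{\sqrt{\operatorname{Var}Z}}\le\cosh\sqrt{\mathbb EZ'^2}\le\sqrt k.\qquad\square$$

**Lemma A.2.** *For distributions $p,q$ on $\mathcal Y$, $\ |H(p)-H(q)|\le\psi(\mathrm{JS}(p,q))(\log d+2)$.*

*Proof.* With $n$ and $a$ as in (1), we have $\mathbb E_na=0$, and so

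$$H(p)-H(q)=-2\,\mathbb E_n[a\log n]-\mathbb E_n\Big[a\int_{-1}^1\log(1+sa)\,ds\Big].$$

Lemma A.1 with $Z=-\log n$ and $k=d$ bounds the first term in absolute value by $\|a\|_2\log(4d)$. The integral lies in $[-2c,0]$ by (7), so centering it bounds the second term by $c\|a\|_2$. Now use (1) and $\log4+c<2$. $\square$

**Proof of Proposition 3.2.** Let a fair coin $S$ select $P$ or $Q$. Then

$$j=I(S;X)=J_v+I(S;X_t|X_v)\ge J_v.$$

Fix $x_v$. Let $f(p)$ be the mutual information of the channel with rows $P_{X_t|x_v}$ and $Q_{X_t|x_v}$ under the input distribution $(p,1-p)$. Since $f$ is concave and nonnegative,

$$f(p)\le f(p)+f(1-p)\le2f(1/2)=2\,\mathrm{JS}(P_{X_t|x_v},Q_{X_t|x_v}).$$

Averaging under $M_{X_v}$ gives $I(S;X_t|X_v)\le\bar D_{t|v}$. The same argument applies with the modalities exchanged. $\square$

### A.2 Proof of the expansion (Theorem 4.1)

We have $|a|,|b|\le1$, $\mathbb Ea=0$ and $\mathbb E[b|X]=0$. For $s,r\in[-1,1]$, let $\Phi(s,r)$ be the mutual information of the joint distribution $\mu\cdot(1+sa)(1+rb)$. Its input distribution is $M(1+sa)$ and its channel is $U(1+rb)$. Hence

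$$\mathrm{EMID}=\Phi(1,1)-\Phi(1,-1)-\Phi(-1,1)+\Phi(-1,-1).$$

The output distribution is $\nu G$, where $G=\mathbb E[(1+sa)(1+rb)\mid Y]$. Therefore

$$\Phi=\mathbb E[(1+sa)(1+rb)\iota]+\mathbb E[(1+sa)\,\eta(1+rb)]-\mathbb E\,\eta(G).$$

This function is continuous on the closed square and smooth in its interior. Since $\partial_s\partial_rG=\mathbb E[ab|Y]$,

$$\partial_s\partial_r\Phi=\mathbb E[ab\,\iota]+\mathbb E\big[ab\,(\log(1+rb)-\log G)\big]-\mathbb E\frac{\partial_sG\,\partial_rG}{G}.\tag{8}$$

The second term is absolutely integrable over the square, because $1-|r|\le1+rb\le2$ and $(1-|s|)(1-|r|)\le G\le4$. The third is absolutely integrable by the estimate below. Integrating over smaller squares and passing to the limit shows that EMID is the integral of (8) over $[-1,1]^2$. The first term contributes $4\mathbb E[ab\,\iota]$.

*The second term.* The average of $G$ over the square is $1$, so the average of $\log G$ is at most $0$. Jensen's inequality also gives

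$$\log G\ge\mathbb E[\log(1+sa)+\log(1+rb)\mid Y],$$

so that average is at least $-2c$ by (7). Thus the average $R(x,y)$ of $\log(1+rb)-\log G$ lies in $[-c,2c]$. As $\mathbb E[ab]=0$, the contribution of this term has absolute value

$$4\,\big|\mathbb E[ab\,(R-c/2)]\big|\le6c\,\alpha\beta .$$

*The third term.* The conditional Cauchy–Schwarz inequality gives

$$\mathbb E\frac{(\partial_sG)^2}{G}\le\mathbb E\Big[a^2\,\frac{1+rb}{1+sa}\Big],\qquad \mathbb E\frac{(\partial_rG)^2}{G}\le\mathbb E\Big[b^2\,\frac{1+sa}{1+rb}\Big].$$

Multiply the first inequality by $\gamma(s)/\gamma(r)$ and the second by $\gamma(r)/\gamma(s)$, and integrate over the square. By (7), the results are at most $\pi^2\alpha^2$ and $\pi^2\beta^2$. The two weights are reciprocal, so Cauchy–Schwarz yields

$$\iint\mathbb E\,\frac{|\partial_sG\,\partial_rG|}{G}\,ds\,dr\le\pi^2\alpha\beta .\qquad\square$$

### A.3 Proofs of the upper bounds

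**Proof of Theorem 4.2.** If $\alpha\beta=0$, then $\mathrm{EMID}=0$ by Theorem 4.1. Otherwise define

$$\beta_x^2=\mathbb E[b^2|X=x],\qquad K_x=\mathbb E[e^\iota|X=x],\qquad \ell=\log(4K_X).$$

We have $\mathbb E[e^{-\iota}|X]\le\sum_y\nu(y)=1$, and hence $K_X\ge1$. Lemma A.1 gives $\operatorname{Var}(\iota|X)\le\ell^2/4$. Since $\mathbb E[b|X]=0$, it follows that $|\mathbb E[b\,\iota|X]|\le\beta_X\ell/2$. Theorem 4.1 now gives

$$|\mathrm{EMID}|\le2\,\mathbb E\big[|a|\,\beta_X\,\ell\big]+c_0\alpha\beta,\qquad \mathbb Ee^\ell=4K.\tag{9}$$

Let $w=w(X)\in[0,1]$ have mean $\bar w>0$. The function $\log^2$ is concave and increasing on $[e,\infty)$, and $4K_X\ge4>e$. Jensen's inequality under the probability weights $w/\bar w$ gives

$$\mathbb E[w\ell^2]\le\bar w\log^2\frac{\mathbb E[4wK_X]}{\bar w}\le\bar w\log^2\frac{4K}{\bar w}.$$

Take $w=a^2$ if $\alpha\ge\beta$, and $w=\beta_X^2$ otherwise. By Cauchy–Schwarz,

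$$\mathbb E[|a|\beta_X\ell]\le\alpha\beta\log\frac{4K}{\max(\alpha,\beta)^2}.$$

The first inequality of the theorem follows because $\log4+c_0/2<7.25$.

For $K\ge1$, differentiation shows that

$$(u,v)\mapsto uv\big[\log(K/\max(u,v)^2)+7.25\big]\ \text{ increases in each variable on }(0,3]^2.\tag{10}$$

Substituting $\alpha\le\sqrt{2j}$ and $\beta\le\sqrt{2\varepsilon}$ gives the second inequality. $\square$

**Proof of Corollary 4.3.** Let $\beta_P^2=\mathbb E_P\beta_X^2$, which is at most $2\varepsilon_P$ by (1). Since $P=M(1+a)$ and $\beta_X\le1$,

$$\beta^2=\beta_P^2-\mathbb E[a\beta_X^2]\le\beta_P^2+\alpha\beta .$$

Thus $\beta\le\alpha+\beta_P$. Apply (10) with $u=\sqrt{2j}$ and $v=\sqrt{2j}+\sqrt{2\varepsilon_P}$, and use $v^2\ge2(j+\varepsilon_P)$ and $K\le d$. $\square$

**Proof of Theorem 4.4.** EMID equals the gap of the covariate-shift instance with true channel $W^Q$, plus

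$$D=I(P,W^Q)-I(P,W^P).$$

Theorem 4.2 bounds the first part. To bound $D$, form a new instance on two disjoint copies of $\mathcal X$. Its ID distribution is $P$ on the first copy, and its OOD distribution is $P$ on the second. The pair (model, truth) is $(W^Q,W^P)$ on the first copy and $(W^P,W^Q)$ on the second.

This is a covariate-shift instance with gap $2D$, $\alpha=1$ and $\beta\le\psi(\kappa)$. Theorem 4.2 gives $|D|\le\psi(\kappa)(\log d+7.25)$, which proves (3).

For (4), expand the four mutual informations:

$$\begin{aligned}\mathrm{EMID}={}&[H(PV)-H(PW^P)]-[H(QV)-H(QW^Q)]\\&+\sum_x(P(x)-Q(x))\,[H(W^Q_x)-H(V_x)]+\mathbb E_P[H(W^P_X)-H(W^Q_X)].\end{aligned}\tag{11}$$

By Lemma A.2 and the concavity of $\psi$, the first line is at most $2\psi(\Delta/2)(\log d+2)$ in absolute value, and the last term is at most $\psi(\kappa)(\log d+2)$. The remaining sum is at most $\widehat H\sum_x|P(x)-Q(x)|\le2\widehat H\psi(j)$, by (1). $\square$

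### A.4 Constructions

We describe queries by a single label $x$ and set $X_v=X_t=x$. Off this diagonal, all response distributions are a fixed point mass. The conditionals $X_v|X_t$ and $X_t|X_v$ are then the identity under both $P$ and $Q$, and $J_v=J_t=j$.

**Lemma A.3.** *Let $m\in(0,1]$, $A,B\in[0,1]$ and $z=mAB$. There is a covariate-shift instance with $j=m\varphi(A)$ and $\varepsilon=\varepsilon_P=m\varphi(B)$ in which*

$$\mathrm{EMI}(P)=-\mathrm{EMI}(Q)=z\log(d-1)+h\Big(\frac{m+z}2\Big)-h\Big(\frac{m-z}2\Big)\ge z\log\frac{(d-1)(2-m)}m .$$

*Proof.* Let $\mathcal Y=\{0,\dots,d-1\}$. The queries are $*$ and the pairs $(k,\sigma)$ with $1\le k\le d-1$ and $\sigma=\pm1$. Set $P(*)=Q(*)=1-m$ and $V_*=W_*=\delta_0$, and

$$P(k,\sigma)=\frac{m(1+\sigma A)}{2(d-1)},\qquad V_{(k,\sigma)}=\frac{1+\sigma B}2\,\delta_k+\frac{1-\sigma B}2\,\delta_0 .$$

Define $Q$ by replacing $A$ with $-A$, and $W$ by replacing $B$ with $-B$. The values of $j$, $\varepsilon$ and $\varepsilon_P$ follow directly.

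All four conditional entropies equal $m\,h((1+B)/2)$. The response is nonzero with probability $(m+z)/2$ under $PV$ and $QW$, and with probability $(m-z)/2$ under $PW$ and $QV$. Given that it is nonzero, it is uniform. This proves the equalities. Finally, since $1-m/2\ge m/2$,

$$h\Big(\frac{m+z}2\Big)-h\Big(\frac{m-z}2\Big)=\int_0^{z/2}\log\frac{(1-m/2)^2-u^2}{(m/2)^2-u^2}\,du\ge z\log\frac{2-m}m.\qquad\square$$

**Proof of Proposition 3.1.** For (a), take $m=B=1$ in Lemma A.3. Both channels are deterministic, so $\widehat H=0$. Each of the two output divergences in $\Delta$ equals $\varphi(A)$, and $\mathrm{EMID}=2A\log(d-1)$.

For (b), let $\mathcal Y=\mathbb Z_d$, and let $N$ be a random element of $\mathbb Z_d$ with the prescribed entropy $\widehat H$. The queries are pairs $(k,\sigma)\in\mathbb Z_d\times\{\pm1\}$, with

$$P(k,\sigma)=\frac{1+\sigma A}{2d},\qquad Q(k,\sigma)=\frac{1-\sigma A}{2d}.$$

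If $\sigma=1$, the true response is $k+N$ and the model's response is $k$. If $\sigma=-1$, the roles are exchanged. All four output distributions are uniform, so $\Delta=0$, and (11) gives $\mathrm{EMID}=2A\widehat H$. $\square$

### A.5 Proof of the worst-case formula (Theorem 5.1)

Throughout, $L\ge\log(4/\log2)>1.75$.

**Proof of (5).** Theorem 4.2 and (10) give $\omega_d\le4\sqrt{j\varepsilon}\,(L+6.31)\le19\sqrt{j\varepsilon}\,L$.

For the lower bound, take $m=\rho$, $A=\sqrt{j/\rho}$ and $B=\sqrt{\varepsilon/\rho}$ in Lemma A.3. This instance is admissible because $\varphi(u)\le u^2$. Since $(d-1)(2-\rho)\ge0.65d$,

$$\mathrm{EMID}\ge2\sqrt{j\varepsilon}\,(L-1.13)\ge\tfrac23\sqrt{j\varepsilon}\,L.$$

**Lower bound in (6).** Take $m=m_*$, $A=\psi(j/m)$ and $B=\psi(\varepsilon/m)$ in Lemma A.3. If $m_*=1$, then $\mathrm{EMID}\ge2\psi(j)\psi(\varepsilon)\log(d-1)$, which suffices.

Otherwise $m=\rho L$. Then $j/m$ and $\varepsilon/m$ are at most $1/L<\log2$, so $A$ and $B$ are well defined. If $y=\varphi(u)$, the series for $\varphi$ and the bound $u^2\le2y$ give

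$$y\le u^2/2+(\log2-\tfrac12)u^4\le u^2/2+y^2 .$$

Hence $\psi(y)^2\ge2y(1-y)$, and

$$mAB\ge2\sqrt{j\varepsilon}\,(1-1/L)\ge\psi(j)\psi(\varepsilon)(1-1/L).$$

Since $0\le\log((d-1)/m)\le L$, Lemma A.3 gives

$$\mathrm{EMID}\ge2\psi(j)\psi(\varepsilon)\Big[\log\frac{d-1}m-1\Big]\ge2\psi(j)\psi(\varepsilon)\Big[\log\frac dm-2\Big].$$

**Upper bound in (6).** Put $\tau=\psi(\rho)^2$. If $\tau>1/2$, Theorem 4.2 and (10) give $|\mathrm{EMID}|\le2\psi(j)\psi(\varepsilon)(\log d+8)$, which suffices. Assume from now on that $\tau\le1/2$.

Let $w=a^2$ if $j\ge\varepsilon$, and $w=\beta_X^2$ otherwise. In both cases $\mathbb E\,g(w)\le\rho=g(\tau)$; the second case uses the conditional Jensen inequality. By (9) and Cauchy–Schwarz,

$$|\mathrm{EMID}|\le2\psi(\min(j,\varepsilon))\sqrt{\mathbb E[w\ell^2]}+c_0\,\psi(j)\psi(\varepsilon).\tag{12}$$

We first show that $w$ is concentrated if its mean is close to $\tau$. The series for $g$ gives $g''\ge1/6$ and

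$$0<g'(\tau)\le g'(1/2)=\operatorname{artanh}(2^{-1/2})/\sqrt2<5/8 .$$

Taking expectations in $g(w)\ge g(\tau)+g'(\tau)(w-\tau)+(w-\tau)^2/12$ shows that, for some $\xi\in[0,1]$,

$$\mathbb Ew=(1-\xi)\tau,\qquad \mathbb E(w-\tau)^2\le7.5\,\xi\tau .$$

Next let $\lambda=\log(4d/m_*)$ and $\zeta=(\ell-\lambda)_+$. Since $\mathbb Ee^\ell\le4d$, Markov's inequality gives $\Pr(\zeta>u)\le m_*e^{-u}$ for $u\ge0$. Thus $\mathbb E\zeta^2\le2$ and $\mathbb E\zeta^4\le24m_*$. Also $m_*\le\rho L\le\tau L\log2$. Therefore

$$\mathbb E[w\zeta^2]\le\tau\,\mathbb E\zeta^2+\sqrt{\mathbb E(w-\tau)^2\;\mathbb E\zeta^4}\le2\tau+\tau\sqrt{125\,\xi L}.$$

We have $0\le\ell\le\lambda+\zeta$ and $\lambda\ge L-\log L\ge L/2$. Minkowski's inequality and $\sqrt{1-\xi}\le1-\xi/2$ now give

$$\sqrt{\mathbb E[w\ell^2]/\tau}\le\lambda+\sqrt2+(125\,\xi L)^{1/4}-\frac{\xi L}4\le\lambda+\sqrt2+\frac{15}4 .$$

The last step holds because $(125v)^{1/4}-v/4$ is maximized at $v=5$. Substitute this into (12). The bound follows from $\log4+\sqrt2+15/4+c_0/2<13$. $\square$

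### A.6 Proof of the remaining tightness claims (Proposition 5.2)

**(a)** The upper bound has order $(j+\sqrt{j\varepsilon_P})\log(2d/(j+\varepsilon_P))$. If $\varepsilon_P\ge j$, the instance used for (5) attains this order, since its ID error equals its model error.

If $\varepsilon_P<j$, take the queries $*,1,\dots,d-1$, with

$$P=\delta_*,\qquad Q=(1-j)\delta_*+j\,\mathrm{Unif}\{1,\dots,d-1\}.$$

Let $V\equiv\delta_0$, $W_*=\delta_0$ and $W_k=\delta_k$. The ID error is zero, and the input shift is at most $j\log2$ by convexity. Moreover,

$$\mathrm{EMID}=h(j)+j\log(d-1)\ge j\log\frac d{2j}\ge\frac j5\log\frac{2d}j ,$$

which has the required order.

**(b)** By (5), the order $\sqrt{j\varepsilon}\,L$ is attained with no concept shift. For the other term, take $P,V,W$ from Lemma A.3 with $m=1/2$, $A=1$ and $B=\psi(\kappa)$. Set $Q=P$, $W^P=W$ and $W^Q=V$.

The input shift and the model error are zero, and the concept shift is $\kappa/2$. The gap is

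$$I(P,V)-I(P,W)\ge\tfrac12\psi(\kappa)\log(3(d-1))\ge\tfrac12\sqrt\kappa\,\log d .$$

The larger of the two lower bounds matches (3) up to a universal factor.

**(c)** In Proposition 3.1(b), $\Delta=\kappa=0$ and $\mathrm{EMID}=2\widehat H\psi(j)$. In Proposition 3.1(a), $\widehat H=\kappa=0$ and $\mathrm{EMID}=2\psi(\Delta/2)\log(d-1)$. Letting $d\to\infty$ in the latter, these two instances settle the first two coefficients.

For the third, fix $C\in(0,1)$ and let $\mathsf u$ be the uniform distribution on $\mathbb Z_d$. Take $P=Q=\mathsf u$, $V_k=\mathsf u$, and

$$W^P_k=\tfrac{1+C}2\,\mathsf u+\tfrac{1-C}2\,\delta_k,\qquad W^Q_k=\tfrac{1-C}2\,\mathsf u+\tfrac{1+C}2\,\delta_k .$$

Then $j=\Delta=0$, and data processing gives $\psi(\kappa)\le C$. The entropy of $p\,\mathsf u+(1-p)\delta_k$ lies between $p\log d$ and $p\log d+\log2$. So (11) gives $\mathrm{EMID}\ge C\log d-\log2$. Letting $d\to\infty$ shows that the coefficient of $\psi(\kappa)$ cannot be less than $1$. $\square$
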